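# Optimal Timing for Sequentially Cursed Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequentially cursed players learn from moves they have seen, but not from moves they must anticipate. We show that timing alone can nearly remove this bias. For finite $n$-player games with payoffs in $[0,1]$, a single $T$-round timing, chosen without knowledge of payoffs or information, makes the outcome of every sequential cursed equilibrium an approximate Bayes correlated equilibrium of the original game. For fixed action sets, the players' worst-case error in valuing their actions is of order $T^{-1/(2n-2)}$, and no timing achieves a better order. For monotone binary voting rules that depend on at least two votes, with values in $[-1,1]$, the least worst-case regret is exactly $1/(2T)$ among all $T$-round protocols in which voters control their own votes.

## 1 Introduction

Moving last protects a player from the winner's curse. Laboratory subjects reason better about votes and prices once they have seen them (Esponda and Vespa, 2014; Ngangoué and Weizsäcker, 2021). Cohen and Li (2022) explain this with sequential cursed equilibrium (SCE), which extends the cursed equilibrium of Eyster and Rabin (2005) to extensive games. But only one player can move last. Can a designer protect all the players at once, without knowing who knows what?

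Consider a bet of one dollar that goes ahead if two players both accept. One player knows who would win, and accepts only when he would. The other knows only that she would win with probability $\frac23$. If she is cursed, she treats his acceptance as independent of the outcome. She values accepting at $\frac13\cdot\frac13$, although its true value is $-\frac13$. Letting the informed player go first corrects her mistake, but the designer may not know which player is informed.

Suppose instead that both players answer $T$ times in public, and that one round, drawn at random afterwards, counts. We call this the **common deadline**. The uninformed player is now fooled only in the first round, and loses $1/(3T)$.

Two difficulties arise in general. First, information can come out slowly, so that a player is slightly fooled in every round. Second, an SCE player also neglects the correlation between different opponents. Two opponents can coordinate afresh in each round, and then repetition teaches her nothing.

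Our main result overcomes both difficulties. A *timing* has the players submit actions publicly for $T$ rounds, and uses a lottery, independent of play, to pick the round that counts for each player. We construct a timing in which the players revise at geometrically separated frequencies. For all payoffs in $[0,1]$ and all finite information structures, it makes the expected gap between cursed and Bayesian valuations of order at most
$$T^{-1/(2n-2)},$$
with a constant that depends only on the numbers of players and actions. In every SCE, therefore, the actions that count are nearly Bayesian best responses to each other, given what the players have seen. No timing achieves a better order (Theorem 2.2). Thus, for fixed action sets, reducing the worst-case gap to $\varepsilon$ takes on the order of $\varepsilon^{-(2n-2)}$ rounds.

Mechanisms with dominant actions can be repaired much faster. For these, the common deadline reduces regret to order $1/T$ (Theorem 2.4). For binary voting rules, which include trade at a posted price, it is exactly optimal. If the rule is monotone and depends on at least two votes, and values lie in $[-1,1]$, the worst-case regret is $1/(2T)$. No $T$-round protocol that leaves voters in control of their own votes does better, even with a mediator or hidden moves (Theorem 3.1). By contrast, deterministic obviously strategy-proof protocols do not improve on a single round (Proposition 3.2).

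Our upper bounds hold in every SCE. Our lower bounds are worst cases, and use indifferent opponents who follow fixed strategies, like the computer players in experiments.

The closest earlier result is that of Cohen and Li (2022), who find that the winner's curse can vanish in a symmetric English auction as the number of bidders grows. We fix the number of players and allow any finite game. Chen, Eden, and Wang (2021) design static auctions that protect cursed bidders, using knowledge of the valuations, the prior, and the degree of cursedness. Fong, Lin, and Palfrey (2025) and Cohen and Li (2026) develop other solution concepts for cursed players.

Several ingredients come from elsewhere. Repeated announcements lead to agreement (Geanakoplos and Polemarchakis, 1982; Aaronson, 2005), to the refusal of bets (Sebenius and Geanakoplos, 1983), and to equilibrium (Jordan, 1991). We measure learning by entropy, as does Gossner (2011). The slow release of information in our lower bound comes from repeated games with incomplete information (Mertens and Zamir, 1977; Aumann and Maschler, 1995). Random opportunities to revise appear in Kamada and Kandori (2020), and separated time scales in Leslie and Collins (2003). Randomizing the decisive round is a device from fair contract signing (Rabin, 1983; Ben-Or et al., 1990), and our lower bound for voting adapts the telescoping argument of Cleve (1986).

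Section 2 contains the general results. We turn to voting and trade in Section 3, to auctions in Section 4, and to limitations in Section 5. The longer proofs are in Appendix A.

## 2 Definitions and general results

### 2.1 Sequential cursed equilibrium and timings

We recall the definitions of Cohen and Li (2022), for finite games of perfect recall. Two histories of a player lie in the same **coarse set** if she has faced the same sequence of action sets, including the current one, and has taken the same actions. Nature's coarse sets are singletons.

A **conjecture** at information set $I$ specifies everyone's behavior before, at, and after $I$, and reaches $I$ with positive probability. It is **cursed-plausible** if the active player's earlier actions lead to $I$, and every other player and nature use a single mixed action on each coarse set $F$. That mixed action must be the true distribution of the action taken at $F$, conditional on reaching both $I$ and $F$, whenever this event has positive probability.

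An assessment consists of a strategy profile and a conjecture at each information set. It is **locally rational** at $I$ if the active player's conjectured continuation is optimal under her conjecture, conditional on $I$, and agrees with her strategy at $I$. A **weak perfect cursed equilibrium (WPCE)** is cursed-plausible and everywhere locally rational. An **SCE** is everywhere locally rational, and is a limit of cursed-plausible assessments with fully mixed strategies. Cohen and Li prove that every finite game has an SCE, and that every SCE is a WPCE.

Fix $n\ge2$ players and finite action sets $A_i$, each with at least two elements. Let $A=\prod_i A_i$. An **environment** consists of a finite state space $\Omega$, a full-support prior, types $\theta_i=\theta_i(\omega)$, and payoffs $u_i:A\times\Omega\to\mathbb R$. It is **normalized** if payoffs lie in $[0,1]$.

A **timing** is a probability distribution $w$ on $\{1,\dots,T\}^n$. In the timed game, nature draws $\omega$ and the players observe their types. In each round $t$ they simultaneously submit actions $a_i^t\in A_i$, which are then made public. Player $i$ receives
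$$\sum_\tau w(\tau)\,u_i(a^\tau,\omega),\qquad a^\tau=(a_1^{\tau_1},\dots,a_n^{\tau_n}).$$
For SCE it is equivalent to have nature draw $\tau$ at the end, since conjectures about that last move are correct. Simultaneous play, every sequential order, and every exogenous random schedule of revisions can be written as timings.

Let $I_i^t=(\theta_i,a^1,\dots,a^{t-1})$ be player $i$'s information at the start of round $t$. The part of her payoff that depends on submitting $b$ in that round is
$$U_i^t(b)=\sum_{\tau:\tau_i=t}w(\tau)\,u_i(b,a_{-i}^\tau,\omega).$$
Fix a strategy profile. The **Bayesian value** of $b$ is $B_i^t(b)=\mathrm E[U_i^t(b)\mid I_i^t,a_i^t]$. The **cursed value** $C_i^t(b)$ is the expectation of $U_i^t(b)$ when $\omega$ and the sequences $(a_j^1,\dots,a_j^T)$, $j\ne i$, are drawn independently, each from its true distribution given $I_i^t$.

**Lemma 2.1.** *In every WPCE of a timed game, $a_i^t$ maximizes $C_i^t$ with probability one.*

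*Proof.* Take an information set $I=I_i^t$ that has positive probability. A coarse set of opponent $j$ is described by a round $s$ and by his own submissions before $s$. So the conjecture draws $a_j^s$ from its true distribution given $I$ and $a_j^1,\dots,a_j^{s-1}$, and draws $\omega$ from its true distribution given $I$. It reaches $I$ for sure. By the chain rule, it generates the product distribution that defines $C_i^t$, whatever $i$ does from $I$ onward.

Suppose $b$ is played at $I$ and $C_i^t(b')>C_i^t(b)$. Player $i$ can submit $b'$ and then continue as she would have after $b$. This raises the conjectured value of $U_i^t$ and leaves the terms for other rounds unchanged, which contradicts local rationality. ∎

Player $i$'s **error** and **regret** are
$$e_i=\sum_t \mathrm E\max_b\left|B_i^t(b)-C_i^t(b)\right|,\qquad r_i=\sum_t\mathrm E\left[\max_b B_i^t(b)-B_i^t(a_i^t)\right].$$
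By Lemma 2.1, $r_i\le 2e_i$ in every WPCE.

Regret measures the distance from Bayesian equilibrium in the original game. Give each player $i$ the signal $(\tau_i,I_i^{\tau_i},a_i^{\tau_i})$, distributed as in the timed game, and let the players play the original game once. If everyone plays the last component of her signal, then the most that $i$ can gain *ex ante* by deviating is $r_i$. Small regret thus implies that the outcome is an approximate Bayes correlated equilibrium (Bergemann and Morris, 2016).

### 2.2 The optimal rate

Let $L=\lfloor T^{1/(n-1)}\rfloor$. The **nested timing** draws $\tau_1$ uniformly from $\{1,\dots,L^{n-1}\}$ and, for $j\ge2$, rounds it up to a multiple of $L^{j-2}$:
$$\tau_j=L^{j-2}\left\lceil \tau_1/L^{j-2}\right\rceil .$$
In effect, players 1 and 2 revise in every round, player 3 every $L$ rounds, player 4 every $L^2$ rounds, and so on. Table 1 gives an example.

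*Table 1: The nested timing for $n=3$ and $T=9$. The columns are equally likely.*

| $\tau_1=\tau_2$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\tau_3$ | 3 | 3 | 3 | 6 | 6 | 6 | 9 | 9 | 9 |

**Theorem 2.2.** *Let $\gamma=1/(2n-2)$.*

1. *Under the nested timing, for every normalized environment, every strategy profile, and every player $i$,*
$$e_i\le 2\sqrt{n|A|}\;T^{-\gamma}.$$
*Hence $r_i\le4\sqrt{n|A|}\,T^{-\gamma}$ in every WPCE, and so in every SCE.*

2. *For every $T$-round timing, there exist a normalized environment, an SCE, and a player $i$ with*
$$e_i\ge \frac{T^{-\gamma}}{500\,n^4}.$$
*There also exist a normalized environment, an SCE, and a player $i$ with $r_i\ge\frac12\left(T^{-\gamma}/(500n^4)\right)^2$.*

Here is the idea of the proof. When a player's action counts, she has usually seen the actions of the faster players with which it is paired. She must still forecast the slower players and her own payoffs. Each slower player submits $L$ actions while the actions of the players above him stay fixed. Those fixed actions and her payoffs can be summarized by a variable of bounded entropy, however large the state space. A typical one of his $L$ submissions therefore says little about that variable, so the independence that she assumes is nearly true.

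For the lower bound, the $n$ players and the state determine $n-1$ ratios of successive time scales, whose product is at most $T$. One of these ratios is at most about $L$. At that scale, an opponent can leak a secret in $L$ installments, each of which causes an error of order $L^{-1/2}$.

Under the common deadline, $\tau_1=\dots=\tau_n$ is uniform on $\{1,\dots,T\}$. This is the nested timing when $n=2$. For $n\ge3$ its worst-case error does not vanish. If two opponents submit the same fresh fair coin in every round, then player $i$ always assigns probability $\frac14$ to two heads, whereas the truth is $\frac12$. However, this example needs a state space that grows with $T$.

**Proposition 2.3.** *Under the common deadline, for every normalized environment and every strategy profile, $e_i\le\sqrt{(n-1)\ln|\Omega|/(2T)}$.*

### 2.3 Mechanisms with dominant actions

Player $i$ has **dominant actions** if, for every belief $\mu$ on $\Omega$, some $b\in A_i$ maximizes $\mathrm E_\mu u_i(b,c,\omega)$ for all $c\in A_{-i}$ at once. This holds if the mechanism would be strategy-proof were her expected values her private values.

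For such mechanisms we bound a more demanding notion of regret, modeled on the posterior optimality of Green and Laffont (1987). Under the common deadline, **hindsight regret** is the gain from choosing again after seeing the round that counts:
$$\bar r_i=\frac1T\sum_t\mathrm E\left[\max_b \mathrm E[u_i(b,a_{-i}^t,\omega)\mid I_i^{t+1}]-u_i(a^t,\omega)\right]\ \ge\ r_i .$$
It is what the player would pay to move last.

Opponent profiles $c$ and $c'$ offer the same **terms** if $u_i(\cdot,c,\cdot)=u_i(\cdot,c',\cdot)$. Let $M_i$ contain one profile from each equivalence class. The value of learning the state, when facing $c$, is
$$\nu_i(c)=\mathrm E\max_b u_i(b,c,\omega)-\mathrm E\max_b\mathrm E[u_i(b,c,\omega)\mid\theta_i].$$

**Theorem 2.4.** *If player $i$ has dominant actions, then in every WPCE under the common deadline,*
$$\bar r_i\le\frac1T\sum_{c\in M_i}\nu_i(c).$$

*Proof.* Let $\phi_c^t=\max_b\mathrm E[u_i(b,c,\omega)\mid I_i^t]$, and let $S_c^t$ be the event that $a_i^t$ attains this maximum. By Lemma 2.1, $a_i^t$ maximizes a weighted average over $c$ of $\mathrm E[u_i(b,c,\omega)\mid I_i^t]$. The realized profile $a_{-i}^t$ has positive weight, and a dominant action attains all the maxima at once. Hence, with probability one,
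$$S_c^t\text{ occurs for }c=a_{-i}^t.\tag{1}$$
The round-$t$ term of $T\bar r_i$ is therefore at most
$$\sum_{c\in M_i}\mathrm E\left[\mathbf 1_{S_c^t}\left(\phi_c^{t+1}-\mathrm E[u_i(a_i^t,c,\omega)\mid I_i^{t+1}]\right)\right],$$
because each expression in parentheses is non-negative.

Given $I_i^t$, the action $a_i^t$ is independent of $\omega$. Conditioning on $(I_i^t,a_i^t)$ shows that the summand equals $\mathrm E[\mathbf 1_{S_c^t}(\phi_c^{t+1}-\phi_c^t)]$. Jensen's inequality gives $\mathrm E[\phi_c^{t+1}\mid I_i^t,a_i^t]\ge\phi_c^t$, so the summand is at most $\mathrm E\phi_c^{t+1}-\mathrm E\phi_c^t$. Summing over $t$ yields $\mathrm E\phi_c^{T+1}-\mathrm E\phi_c^1\le\nu_i(c)$. ∎

## 3 Voting and trade

Let $A_i=\{0,1\}$. A **voting rule** is a non-decreasing function $f:\{0,1\}^n\to\{0,1\}$ that depends on at least two of its arguments. In a **voting environment**, $u_i(a,\omega)=v_i(\omega)f(a)$ with $|v_i|\le1$. Majority rule is one example. Trade at a posted price, $f(a)=a_1a_2$, is another.

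We now give the designer much more freedom. A **$T$-round protocol** is a finite extensive form with perfect recall, in which the players move simultaneously in each of $T$ rounds. Chance may move before and after each round. Players know the round. Otherwise, the action sets, the action labels, and what each player observes about the past are arbitrary. The protocol is played after types are drawn, and does not depend on the environment.

Each terminal history records a profile of votes $a$. We require that voters control their own votes: for each $i$ and $b$, some pure strategy $s_i^b$ ensures $a_i=b$ whatever the others do.

For the lower bound we use a weak notion of regret. A voter's **simple regret** is
$$\rho_i=\max_{b\in\{0,1\}}\mathrm E\left[v_i\,(f(b,a_{-i})-f(a))\right],$$
her gain from replacing her recorded vote by a constant. Under the common deadline, $\rho_i\le r_i\le\bar r_i$.

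**Theorem 3.1.** *Fix a voting rule and $T\ge1$.*

1. *Under the common deadline, $\bar r_i\le 1/(2T)$ for every voting environment, every SCE, and every voter.*
2. *For every $T$-round protocol, there exist a voting environment, an SCE, and a voter with $\rho_i\ge1/(2T)$.*

Thus the common deadline is exactly optimal in the worst case. Its guarantee does not depend on the rule or on the number of voters, and no finite protocol removes the curse entirely.

Part 1 also gives an approximate no-trade theorem. Let $f(a)=a_1a_2$, and suppose that trade is purely speculative and has a cost, so that $v_1+v_2\le-\eta<0$. Declining yields zero, so each trader's expected payoff is at least $-1/(2T)$. Trade therefore has probability at most $1/(\eta T)$, in every SCE and for every information structure.

Obvious strategy-proofness (Li, 2017) is another remedy for failures of contingent reasoning. Call a protocol **obviously strategy-proof** if each $s_i^b$ is obviously dominant for a voter who prefers outcome $b$. That is, at any information set where a deviation first departs from $s_i^b$, the worst outcome from following $s_i^b$ is at least as good as the best outcome from deviating.

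**Proposition 3.2.** *Fix a voting rule. For every obviously strategy-proof protocol without chance moves, of any length, there exist a voting environment, an SCE, and a voter with $\rho_i\ge\frac12$.*

In such a protocol, the first voter to reveal a preference has a choice that settles the outcome. The common deadline works because no early choice settles much.

## 4 Common-value auctions

An object has common value $V(\omega)\in[0,1]$, with standard deviation $\mathrm{sd}(V)$. Bids lie on the grid $\{0,\Delta,2\Delta,\dots,1\}$. The highest bid wins, with ties broken by a fixed priority order. The winner pays the lowest bid with which she would still have won. In this second-price auction it is a dominant action to bid $m_i^t=\mathrm E[V\mid I_i^t]$, rounded down to the grid.

**Proposition 4.1.** *Under the common deadline, for every finite information structure and every WPCE, the winner's expected payoff is at least $-\mathrm{sd}(V)\sqrt{n/T}$. If all bids also satisfy $a_i^t\ge m_i^t-\Delta$, then it is at most $\Delta+\mathrm{sd}(V)\sqrt{2/T}$.*

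*Proof.* Each $m_i^t$ is a martingale, so $\sum_t\mathrm E(m_i^{t+1}-m_i^t)^2\le\mathrm{sd}(V)^2$. By Cauchy–Schwarz, for any set $K$ of bidders,
$$\frac1T\sum_t\mathrm E\max_{i\in K}|m_i^{t+1}-m_i^t|\le\mathrm{sd}(V)\sqrt{|K|/T}.\tag{2}$$
If bidder $k$ is selected as a function of the round-$t$ bids, then $\mathrm E\,m_k^{t+1}=\mathrm E V$.

First let $k$ be the winner in round $t$. By (1), her bid does at least as well against the realized bids as a bid of zero, so the price is at most $m_k^t$. Applying (2) to all bidders gives the first claim. Next let $k$ be the lowest-numbered loser, so that $k\in\{1,2\}$. The price is at least $a_k^t\ge m_k^t-\Delta$, and (2) gives the second claim. ∎

As $T$ grows, the winner's curse vanishes for any fixed number of bidders, without symmetry or affiliation. If bidders use their dominant actions and the grid is fine, then two bidders suffice for the seller to collect nearly $\mathrm EV$.

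## 5 Discussion

Our results have three main limitations.

First, regret holds the other players' submissions fixed. SCE players neglect their influence on later submissions, and Lemma 2.1 relies on this. We do not claim that play is an approximate Bayesian equilibrium of the timed game itself. Nor do we bound the regret of the causal or partially cursed players of Cohen and Li (2022). On the other hand, the guarantees for player $i$ in Theorems 2.2 and 2.4 use no assumption about her opponents' behavior. They protect a cursed player even against rational opponents who set out to mislead her.

Second, the exponent in Theorem 2.2 is sharp for error, among timings. For regret, we show only that the optimal worst case lies between the orders $T^{-1/(n-1)}$ and $T^{-1/(2n-2)}$. We do not know whether richer protocols do better in general games. The lower bounds use indifference, and narrower classes of environments may allow faster rates.

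Third, the players end up reasoning nearly correctly about what they have seen, but they need not see everything. Information that never affects a submission stays private, so the outcome need not be the full-information outcome.

## A Proofs omitted from the main text

We write $H$ for entropy and $\mathrm{MI}$ for mutual information, with natural logarithms. By Pinsker's inequality, if two distributions have relative entropy $D$, then the expectations of a $[0,1]$-valued function under them differ by at most $\sqrt{D/2}$.

### A.1 Proof of Theorem 2.2, part 1

Fix a strategy profile and a player $i$, and write $I^t=I_i^t$. Let $\zeta$ be uniform on $[0,1]$, independent of the state and of play. Define $Z\in\{0,1\}^A$ by $Z_a=\mathbf 1\{\zeta\le u_i(a,\omega)\}$. Given the state and all submissions, $Z_a$ has mean $u_i(a,\omega)$.

**Step I.** For each fixed $\tau$, let
$$D(\tau)=\sum_{j=1}^nH(a_j^{\tau_j}\mid I^{\tau_i})+H(Z\mid I^{\tau_i})-H(a^\tau,Z\mid I^{\tau_i}).$$
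By the chain rule, $D(\tau)$ is the expected relative entropy between two distributions of $(a_{-i}^\tau,Z)$. The first is the true distribution given $(I^{\tau_i},a_i^{\tau_i})$. The second is the product of the marginals of $Z$ and of the $a_j^{\tau_j}$, $j\neq i$, given $I^{\tau_i}$.

The $\tau$-terms of $B_i^{\tau_i}(b)$ and $C_i^{\tau_i}(b)$ equal $w(\tau)$ times the expectation of $Z_{(b,a_{-i}^\tau)}$ under the first and the second distribution, respectively. Pinsker's and Jensen's inequalities give
$$e_i\le\sum_\tau w(\tau)\min\left\{1,\sqrt{D(\tau)/2}\right\}.\tag{3}$$

**Step II.** Under the nested timing, $\tau_1=\tau_2\le\dots\le\tau_n$. Call $\tau$ *good* if $i\le2$ or $\tau_{i-1}<\tau_i$. For $i\ge3$, the event $\tau_{i-1}=\tau_i$ has probability $1/L$.

Let $X_2=(a_1^{\tau_1},a_2^{\tau_2})$, let $X_j=a_j^{\tau_j}$ for $j\ge3$, and let $Y_j=(X_{j+1},\dots,X_n,Z)$. If $i\le2$, the two components of $X_2$ are independent given $I^{\tau_i}$, since one of them is $i$'s own current randomization. If $i\ge3$ and $\tau$ is good, then $I^{\tau_i}$ determines $a_j^{\tau_j}$ for all $j<i$. So for every good $\tau$, the chain rule gives
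$$D(\tau)=\sum_{j=\max\{i,2\}}^n\mathrm{MI}(X_j;Y_j\mid I^{\tau_i}).\tag{4}$$

**Step III.** For $2\le j\le n+1$, split $\{1,\dots,L^{n-1}\}$ into consecutive *$j$-blocks* of length $L^{j-2}$. Fix $j$ with $\max\{i,2\}\le j\le n$, and let $\{s,\dots,s'\}$ be the $j$-block that contains $\tau_1$. Then $s\le\tau_i\le\tau_j=s'$. Hence $I^{\tau_i}$ determines $I^s$, and $I^{s'+1}$ determines $(I^{\tau_i},X_j)$. It follows that
$$\mathrm{MI}(X_j;Y_j\mid I^{\tau_i})\le H(Y_j\mid I^s)-H(Y_j\mid I^{s'+1}).\tag{5}$$

As $\tau_1$ ranges over one $(j+1)$-block, $Y_j$ remains the same random variable. That block consists of $L$ consecutive $j$-blocks, across which the right-hand side of (5) telescopes. Its average is therefore at most $H(Y_j)/L$. Since $Y_j$ omits the actions of players 1 and 2,
$$H(Y_j)\le\ln(|A|/4)+|A|\ln2\le|A|.$$
The right-hand side of (5) is non-negative for every $\tau$, so (4) yields $\sum_{\tau\text{ good}}w(\tau)D(\tau)\le(n-1)|A|/L$. By (3) and Cauchy–Schwarz,
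$$e_i\le\sqrt{\frac{(n-1)|A|}{2L}}+\frac1L.$$
Since $L\ge T^{2\gamma}/2$, this is at most $\left(\sqrt{(n-1)|A|}+\sqrt2\right)T^{-\gamma}\le2\sqrt{n|A|}\,T^{-\gamma}$. ∎

### A.2 Two lemmas for the lower bounds

The first lemma adapts the existence proof of Cohen and Li (2022).

**Lemma A.1.** *In a finite game, prescribe a mixed action at each information set in some collection $\mathcal J$. There is an assessment that follows the prescription, is locally rational outside $\mathcal J$, and is a limit of fully mixed cursed-plausible assessments whose trembles on $\mathcal J$ are uniform. If, at each $I\in\mathcal J$, the conjecture makes the active player indifferent among all continuations, then the assessment is an SCE.*

*Proof.* Fix a small $\varepsilon>0$. On $\mathcal J$, mix the prescription with weight $\varepsilon$ on the uniform distribution. Elsewhere, require each action to have probability at least $\varepsilon$. For such profiles, cursed-plausible conjectures about other players and nature are unique and continuous in the profile.

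At $I\notin\mathcal J$, consider the mixed actions that begin an optimal $\varepsilon$-constrained continuation. By perfect recall, the best attainable payoff is linear in the mixed action at $I$, so this set is non-empty and convex. It has a closed graph by Berge's theorem. Kakutani's theorem yields a fixed point. Let each player conjecture an associated optimal continuation at $I\notin\mathcal J$, and her actual continuation at $I\in\mathcal J$.

Let $\varepsilon\to0$ along a convergent subsequence. For each $I$, some history in $I$ has conditional probability at least $1/|I|$. Each move leading to that history then has conjectured probability at least $1/|I|$. So the limit conjecture reaches $I$ with positive probability, and optimality outside $\mathcal J$ passes to the limit. On $\mathcal J$, indifference implies local rationality. ∎

An **$m$-leak** consists of a fair bit $x$ and bits $y_1,\dots,y_m$ that are independent given $x$, with
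$$\Pr(y_q=1\mid x)=\tfrac12+\delta\left(x-\tfrac12\right),\qquad\delta=\frac1{2\sqrt m}.$$

**Lemma A.2.** *Let $G$ be a subset of the variables in an $m$-leak. Then $\mathrm{Cov}(y_q,x\mid G)\ge0$. If $G$ contains neither $x$ nor $y_q$, then $\mathrm E\,\mathrm{Cov}(y_q,x\mid G)\ge1/(16\sqrt m)$.*

*Proof.* The covariance is zero if $G$ contains $x$ or $y_q$. Otherwise it equals $\delta\,\mathrm{Var}(x\mid G)$. Relative entropy is at most the chi-squared divergence, so each bit $y$ has $\mathrm{MI}(x;y)\le\delta^2$. Conditional independence then gives $\mathrm{MI}(x;G)\le m\delta^2=\frac14$. By Pinsker's inequality, $\mathrm E(\mathrm E[x\mid G]-\frac12)^2\le\frac18$. Hence $\mathrm E\,\mathrm{Var}(x\mid G)\ge\frac18$. ∎

### A.3 Proof of Theorem 2.2, part 2

Fix a timing $w$, and name two actions of each player 0 and 1. In this proof, $L$ denotes the least power of two with $L^{n-1}\ge T$, so $L\le2T^{2\gamma}$. Write $d_{ij}=\tau_j-\tau_i+1$.

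We define finitely many *tests*. In each test, one player $i$ has no private information. The others observe the state, have zero payoffs, and make submissions that depend only on the state and the round. Players not mentioned always submit 0. Player $i$ receives zero unless $a_i=1$. By Lemma A.1, some SCE has the opponents behave as prescribed.

Let $G_t$ denote the opponents' submissions before round $t$. They do not react to player $i$, so the distribution of the state given $I_i^t$, or given $(I_i^t,a_i^t)$, is its distribution given $G_t$. The *score* of a test is
$$\sum_t\mathrm E\left[B_i^t(1)-C_i^t(1)\right].$$
It is at most $e_i$, and does not depend on $i$'s strategy. Let $\kappa$ be the largest score among the tests below.

**Step I: correlation with the state.** Take distinct players $i,j$, and let $s=L^{n-2}$. The state is an $L$-leak. Player $j$ submits $y_1$ in the first $s$ rounds, $y_2$ in the next $s$ rounds, and so on. Player $i$ receives $x$ if $a_i=a_j=1$, and zero otherwise. The score is
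$$\sum_\tau w(\tau)\,\mathrm E\,\mathrm{Cov}(a_j^{\tau_j},x\mid G_{\tau_i}).$$
Every term is non-negative. If $d_{ij}\ge s$, then the bit submitted in round $\tau_j$ has not appeared before round $\tau_i$. Lemma A.2 gives
$$w(d_{ij}\ge L^{n-2})\le16\kappa\sqrt L.\tag{6}$$

**Step II: correlation between opponents.** Take distinct players $i,j,k$. Let $s=L^{p-2}$ for some $p\in\{2,\dots,n-1\}$, and let $g$ be a power of two with $s\le g<sL$.

Split the integers into blocks of length $4g$, using one of the $4g$ possible offsets. The state consists of an independent $(4g/s)$-leak for each block that meets $\{1,\dots,T\}$. Within a block, player $j$ submits each bit $y_q$ in turn for $s$ rounds. Player $k$ submits 0 in the first half of the block and $x$ in the second half. Player $i$ receives 1 if $a_i=a_j=a_k=1$, and zero otherwise. The score is
$$\sum_\tau w(\tau)\,\mathrm E\,\mathrm{Cov}(a_j^{\tau_j},a_k^{\tau_k}\mid G_{\tau_i}).$$
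Different blocks remain independent given $G_{\tau_i}$, so every term is non-negative by Lemma A.2.

Suppose $\tau$ satisfies
$$s\le d_{ij}\le d_{ik},\qquad g\le d_{ik}<2g.\tag{7}$$
For a fraction $d_{ik}/(4g)\ge\frac14$ of the offsets, the second half of some block starts in $\{\tau_i,\dots,\tau_k\}$. Since $d_{ik}<2g$, that block contains $\tau_i$, $\tau_j$, and $\tau_k$. Moreover, $a_k^{\tau_k}$ is that block's $x$, and neither $x$ nor the bit $a_j^{\tau_j}$ has appeared before round $\tau_i$. By Lemma A.2, the expected covariance is at least $\sqrt{s/g}/32$. Averaging over offsets gives
$$w(\tau\text{ satisfies (7)})\le128\,\kappa\sqrt{g/s}.\tag{8}$$

**Step III: the tests cover every $\tau$.** Given $\tau$, list the players in non-decreasing order of $\tau_j$, and let $i$ be first. Let $d_p$ be $d_{ij}$ for the $p$th player $j$. Since $d_2\ge1$, there is a largest $p\ge2$ with $d_p\ge L^{p-2}$.

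If $p=n$, then $\tau$ belongs to an event in (6). Otherwise
$$L^{p-2}\le d_p\le d_{p+1}<L^{p-1},$$
so (7) holds with $j$ and $k$ the $p$th and $(p+1)$th players, $s=L^{p-2}$, and some admissible $g$.

For each $s$, the sum of $\sqrt{g/s}$ over admissible $g$ is at most $\sqrt L/(\sqrt2-1)\le\frac52\sqrt L$. There are at most $n^2$ choices of $(i,j)$ and at most $n^4$ choices of $(i,j,k,p)$. Summing (6) and (8),
$$1\le\kappa\sqrt L\,(16n^2+320n^4)\le324\sqrt2\,n^4\kappa\,T^\gamma .$$
Thus $\kappa\ge T^{-\gamma}/(500n^4)$, which proves the bound on error.

**Step IV: regret.** Take a test with score $\kappa$, and change it so that player $i$ receives $z\in[0,1]$ whenever $a_i\ne1$. For rounds with $W_t=w(\tau_i=t)>0$, write $B_i^t(1)=W_t\beta_t$ and $C_i^t(1)=W_t\alpha_t$. The distribution of $(\alpha_t,\beta_t)\in[0,1]^2$ does not depend on $z$ or on $i$'s strategy.

For each $z$, take an SCE in which the opponents behave as prescribed. If $z$ lies strictly between $\alpha_t$ and $\beta_t$, then by Lemma 2.1 player $i$ chooses wrongly in round $t$. Hence
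$$r_i\ge\sum_tW_t\,\mathrm E\left[|\beta_t-z|\,\mathbf 1\{z\text{ is strictly between }\alpha_t\text{ and }\beta_t\}\right].$$
The integral of the right-hand side over $z\in[0,1]$ is $\frac12\sum_tW_t\,\mathrm E(\beta_t-\alpha_t)^2$, which is at least $\kappa^2/2$ by Jensen's inequality. So $r_i\ge\kappa^2/2$ for some $z$. ∎

### A.4 Proof of Proposition 2.3

Given $\omega$ and the earlier submissions, the round-$t$ submissions are independent. Given $I_i^t$, the expected relative entropy between the distribution of $(a_{-i}^t,\omega)$ and the product of its marginals is therefore
$$\sum_{j\ne i}\mathrm{MI}(a_j^t;\omega\mid I_i^t)\le(n-1)\left[H(\omega\mid I_i^t)-H(\omega\mid I_i^{t+1})\right].$$
Conditioning further on $a_i^t$ does not change that distribution. The right-hand side sums over $t$ to at most $(n-1)\ln|\Omega|$. Pinsker's and Jensen's inequalities complete the proof. ∎

### A.5 Proof of Theorem 3.1

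**Part 1.** Voting according to the sign of the expected value is a dominant action. A voter faces at most three kinds of terms: the outcome is 0, the outcome is 1, or she is pivotal. In the first two cases $\nu_i=0$. In the third,
$$\nu_i\le\mathrm E v_i^+-(\mathrm Ev_i)^+=\min\{\mathrm Ev_i^+,\mathrm Ev_i^-\}\le\tfrac12 .$$
The claim follows from Theorem 2.4.

**Part 2.** We first reduce to two voters. If some minimal winning coalition has two members $i$ and $j$, set the votes of its other members to 1 and those of non-members to 0. The outcome is then $a_ia_j$. Otherwise, at least two voters $i$ and $j$ can each secure outcome 1 alone. Setting all other votes to 0 makes the outcome $\max\{a_i,a_j\}$. This case reduces to the first by exchanging the names 0 and 1 and changing the signs of the values, which affects neither incentives nor regret.

So fix the other voters at strategies $s_k^b$ under which the outcome is $a_ia_j$. For $t\in\{1,\dots,T+1\}$, consider the protocol with $i$ and $j$ required to follow $s_i^1$ and $s_j^1$ before round $t$. Let $P_t$ be the value of the zero-sum game in which $i$ maximizes the probability of outcome 1 and $j$ minimizes it. Let $Q_t$ be the value when $j$ maximizes and $i$ minimizes. These games are finite and have perfect recall, so optimal behavior strategies exist.

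Each voter controls her vote, so $P_1=Q_1=0$ and $P_{T+1}=Q_{T+1}=1$. Hence
$$\sum_{t=1}^T\left[(Q_{t+1}-P_t)+(P_{t+1}-Q_t)\right]=2 .$$
Exchanging $i$ and $j$ if necessary, there is a round $t$ with $Q_{t+1}-P_t\ge1/T$.

Let $v_i=\pm1$ with equal probability, observed only by $j$, and let all other values be zero. We prescribe the following behavior, in addition to that of the other voters.

- If $v_i=1$, voter $j$ plays his optimal strategy in the game that defines $P_t$.
- If $v_i=-1$, voter $j$ plays his optimal strategy in the game that defines $Q_{t+1}$.
- Voter $i$ follows $s_i^1$ in rounds $1,\dots,t$.

In both states, $j$ follows $s_j^1$ at all his information sets before round $t$.

Apply Lemma A.1. To obtain an SCE, we need only check that $i$ is indifferent at each of her information sets $I$ in rounds $1,\dots,t$. In the approximating profiles, behavior before round $t$ does not depend on the state, and moves in round $t$ do not affect whether $I$ is reached. So the conjecture at $I$ gives the two states equal probability. For the same reason, it gives each chance move before $I$ the same distribution in both states. Chance moves after $I$ receive their true distribution. Every coarse set of another voter pools the two states, so conjectured behavior there is also the same in both. Under the conjecture, then, $v_i$ has mean zero and is independent of the play of the protocol. Every continuation yields zero, and this remains true in the limit.

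In this SCE, however $i$ behaves after round $t$, outcome 1 has probability at most $P_t$ when $v_i=1$ and at least $Q_{t+1}$ when $v_i=-1$. Her expected payoff is at most $(P_t-Q_{t+1})/2\le-1/(2T)$. The constant vote 0 yields zero, so $\rho_i\ge1/(2T)$. ∎

### A.6 Proof of Proposition 3.2

Follow play from the root for as long as $s_k^0$ and $s_k^1$ agree for every voter $k$. Let $t$ be the first round in which they disagree, say for voter $i$ at information set $I$. Every profile of these strategies reaches $I$.

Since $f$ is not the function $a_i$, there is a profile $c$ with $f(1,c)=0$ or $f(0,c)=1$. Exchanging the names 0 and 1 if necessary, suppose $f(1,c)=0$. Then following $s_i^1$ from $I$ can lead to outcome 0. By obvious dominance, taking the action of $s_i^0$ at $I$ leads to outcome 0 whatever happens afterwards.

Let $v_i=\pm1$ with equal probability, observed by everyone except $i$, and let all other values be zero. Prescribe that each $k\ne i$ follows $s_k^0$ before round $t$. From round $t$ on, he follows $s_k^1$ if $v_i=1$ and $s_k^0$ if $v_i=-1$. Prescribe that $i$ follows $s_i^0$ in rounds $1,\dots,t$. The indifference argument of Section A.5 applies, so Lemma A.1 yields an SCE with this behavior.

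The outcome is always 0. On the path of play, $s_k^0$ and $s_k^1$ agree before round $t$, so the other votes are all 1 when $v_i=1$ and all 0 when $v_i=-1$. Since $f$ is monotone and non-constant, and $f(1,c)=0$, replacing $i$'s vote by 1 gives outcome 1 exactly when $v_i=1$. Thus $\rho_i\ge\frac12$. ∎
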